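\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathcal R}
\newcommand{\Y}{\mathcal Y}\newcommand{\M}{\mathcal M}
\title{Sampling Depth Limits Model Checking:\\A Stronger Power Ceiling and Matching Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two experimenters can visit every setting equally often on average and have very
different chances of exposing a wrong model. The own-design power ceiling of
\citet{choudhary} uses expected counts and cannot tell them apart. We prove a
ceiling in the realized counts that implies it. The new bound credits shallow
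sampling only quadratically wherever the working family can err in opposite
directions. It is attained in two senses. For every policy and every null on
$m$ settings, the best power at level $\alpha$ is, to first order, the
probability that realized misfit exceeds $\log(1/\alpha)$, with an unavoidable
allowance of order $m\log\log T$ at horizon $T$. For every null that is two-sided
about the truth, a static linear program gives the necessary and sufficient
budget up to constants, uniformly in the level and the number of settings.
The costs of different error sizes can add, where the earlier ceiling takes
their maximum. The matching results assume outcome probabilities bounded away
from zero, and the budget-optimal design is tuned to a specified truth.
\end{abstract}

\section{Introduction}
A sampling policy limits what any later test can discover. \citet{choudhary}
expresses this limit through one number: the smallest expected cumulative KL
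divergence from the truth to a working model. When that number is small, every
valid test is weak. When it is large, the bound is silent. That paper notes
that its ceiling need not be attainable, and its sufficient condition, which
needs a finite null and a represented truth, does not match it.

Two simple situations show what an expected count omits. Suppose a model can be
refuted only by combining two settings. A policy that tosses a coin and then
stays at one of them is balanced on average, but never combines them. Suppose
instead that the working family can miss the truth in either direction at each
of many settings. A few observations at each setting then reveal little, since
the test does not know how to align them. The same observations can be decisive
when concentrated on a random subset. Power depends on which settings are
sampled together and on how deeply each is sampled.

Both effects are familiar in particular testing problems, and we claim neither
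as a new phenomenon. Our contribution is one inequality that accounts for both
under arbitrary adaptive sampling, together with results that match it.
Theorem~\ref{thm:ceiling} is the inequality. Theorem~\ref{thm:policy} determines
the power left by any given policy at small levels. Theorem~\ref{thm:budget}
determines the falsification budget of each two-sided null, with no asymptotics
and no dimension-dependent loss. The appendices contain the full proofs.

\paragraph{Scope of the claims.}
The ceiling recovers the earlier theorem under that theorem's own assumptions.
Its quadratic refinement and the matching results need a lower bound on outcome
probabilities. For a null that is not two-sided, at a moderate level, we
determine the budget only within a logarithmic factor.

\section{Related work}
The ceiling of \citet{choudhary} is a form of the bandit change-of-measure
inequality \citep{kcg}. Its constant is correct for an optimized design as the
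level tends to zero. \citet{knm19} prove this at a fixed horizon for finitely
many hypotheses, and \citet{knm20} give strong converse and second-order bounds
for homogeneous anomaly testing. \citet{ds} identify the first-order constant
for expected sample size in general models; on finite alphabets it is the
classical one. These results fix the model and optimize the policy. We treat
each policy separately, and we let the number of settings be large compared
with $\log(1/\alpha)$.

That second regime has been studied for particular problems. \citet{sjr} show
that change of measure misses moderate-confidence costs in best-arm
identification. \citet{castro} treats adaptive detection of sparse signals, and
\citet{jhr} study breadth against depth in the search for a biased coin. The
closest predecessor of our design is the randomized test of \citet{cglqw}, which
separates a zero Gaussian mean from means of norm at least one with
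$\widetilde O(m)$ coordinate samples. Sampling deeper at geometrically smaller
rates is Levin's work investment strategy \citep[see][]{goldreich}. Our probes
use that idea. The new part is a converse showing that a suitable random
allocation of probes is optimal, up to constants, for each two-sided null.

Random-sign mixtures and the resulting quadratic loss are classical for fixed
designs \citep{is}. We prove a version that survives optional stopping. The
R\'enyi martingale we use at the remaining settings also appears in the futility
bound of \citet{choudhary}. Likelihood-ratio tests with iterated-logarithm
thresholds are established \citep{kk}, as is the reverse-martingale argument we
use to calibrate one \citep{mr}. The attainable half of Theorem~\ref{thm:policy}
adapts these tools.

\section{Power limits from realized counts}
There are $m$ settings and a finite outcome space $\Y$. At each of $T$ steps, a
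policy chooses a setting $a$ from the history and receives a fresh outcome with
law $P_a$. The history includes the policy's own randomness. The null
$\M_0=\{p_\theta:\theta\in\Theta\}$ is any nonempty family of strictly positive
kernels $p_\theta=(p_{\theta,a})_a$. A level-$\alpha$ test is an event $A$ of the
history with probability at most $\alpha$ when the same policy runs under any
$p_\theta$. Its power is $P(A)$. Expectations over histories are under the truth
unless stated otherwise.

Let $N_a$ count the visits to $a$, and put $\nu_T=\E N/T$. For
$n\in[0,\infty)^m$, define
\[
\delta_\theta(a)=\KL(P_a\|p_{\theta,a}),\qquad
D(n)=\inf_\theta\sum_a n_a\delta_\theta(a),\qquad L=\log(1/\alpha).
\]
With $\kl$ denoting binary relative entropy, the ceiling of \citet{choudhary} is
\begin{equation}\label{eq:old}
P(A)\le\max\{p\in[\alpha,1]:\kl(p\|\alpha)\le TD(\nu_T)\}.
\end{equation}
Call the problem \emph{$\eta$-regular} if every outcome probability of the truth
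and of the null is at least $\eta>0$. This forces $|\Y|\le1/\eta$. Constants $C$
depend only on $\eta$ unless indicated, and may change between occurrences.

A \emph{box} is a product $F=\prod_aF_a\subseteq\M_0$ with two kinds of settings.
At a \emph{fixed} setting, $F_a=\{q_a\}$. At a \emph{balanced} setting, $F_a$ is
a finite set of outcome laws whose convex hull contains $P_a$. Every null member
is a box with all settings fixed. Put $\delta_F(a)=\max_{q\in F_a}\KL(P_a\|q)$
and $\psi(x)=\min\{x,x^2\}$. The \emph{exposure} of a box at order $\lambda>0$ is
the random variable
\[
X=\sum_{a\text{ fixed}}N_aD_{1+\lambda}(P_a\|q_a)
 +C_0\sum_{a\text{ balanced}}\psi\bigl(N_a\delta_F(a)\bigr).
\]
Here $D_{1+\lambda}(P\|q)=\lambda^{-1}\log\sum_yP(y)^{1+\lambda}q(y)^{-\lambda}$,
and $C_0=C_0(\eta)\ge1$ is the constant of Lemma~\ref{lem:balanced}.

\begin{theorem}[Realized-design power ceiling]\label{thm:ceiling}
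Fix a policy, a level-$\alpha$ test $A$ and a box. Let $\lambda>0$ and
$\rho=\lambda/(1+\lambda)$. If the box has a balanced setting, assume
$\eta$-regularity and $\lambda\le1$. For some $\alpha'\in[0,\alpha]$ that does not
depend on $\lambda$,
\begin{equation}\label{eq:two}
\frac{\E[e^{-\rho X};A]^{1+\lambda}}{(\alpha')^{\lambda}}
+\frac{\E[e^{-\rho X};A^c]^{1+\lambda}}{(1-\alpha')^{\lambda}}\le1,
\end{equation}
where $0/0=0$. In particular,
\begin{equation}\label{eq:one}
\E[e^{-\rho X};A]\le\alpha^\rho .
\end{equation}
\end{theorem}
\noindent
The proof mixes over the box, bounds an optimal stopping problem at each
setting, and multiplies the resulting supermartingales
(Appendix~\ref{app:ceiling}). Inequality~\eqref{eq:one} says that a valid test
can seldom reject on histories with little exposure, however large the exposure
is on other histories.

The theorem contains \eqref{eq:old}. Take the box $\{p_\theta\}$ and let
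$\lambda\downarrow0$. The left side of \eqref{eq:two} is
\[
1+\lambda\Bigl\{\kl(P(A)\|\alpha')-\sum_a\E N_a\,\delta_\theta(a)\Bigr\}+o(\lambda),
\]
so the term in braces is nonpositive. If $P(A)\ge\alpha$, then
$\kl(P(A)\|\alpha)\le\kl(P(A)\|\alpha')$. Taking the infimum over $\theta$ gives
\eqref{eq:old}.

\paragraph{A two-setting example.}
We use the Bernoulli example of \citet{choudhary}, with truth $(.2,.2)$ and null
members $(.2,.8)$ and $(.8,.2)$. Let a fair coin select one setting for the whole
campaign. Then $D(\nu_T)=.3\log4$, and at $\alpha=.05$ the ceiling
\eqref{eq:old} equals one for every $T\ge8$. On each side of the coin, one null
member has exposure zero. Applying \eqref{eq:one} to both members and letting
$\lambda\to\infty$ bounds power by $2\alpha=.1$ at every horizon.

\section{The power left by a given policy}
The realized misfit $D(N)$ selects the closest working model after the design
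has been observed. At small levels, its distribution determines the best power.

\begin{theorem}[Matching limits for every policy]\label{thm:policy}
Assume $\eta$-regularity and fix $\gamma\in(0,1)$. There is $C=C(\eta,\gamma)$
such that, with $\Gamma=Cm\log\log(3T)$, every null, policy and level satisfy
\[
P\{D(N)\ge(1+\gamma)L+\Gamma\}-\gamma
\ \le\ \sup_AP(A)\ \le\
P\{D(N)\ge(1-\gamma)L-\Gamma\}+\gamma .
\]
The supremum is over level-$\alpha$ tests. One test, which depends on neither the
truth nor the policy, achieves the lower bound. The order of $\Gamma$ in the
upper bound cannot be reduced.
\end{theorem}
\noindent
The upper bound applies \eqref{eq:one} on a geometric grid of count vectors.
The lower bound uses the generalized likelihood ratio
(Appendix~\ref{app:policy}). Neither needs a finite null or a library containing
the truth.

Suppose that $L/(m\log\log(3T))\to\infty$ and that $D(N)/L$ converges in law to a
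variable $W$ with no atom at one. The best power then tends to $\Pr(W>1)$. The
ceiling \eqref{eq:old} is $\min\{1,TD(\nu_T)/L\}+o(1)$, and
$TD(\nu_T)\ge\E D(N)$. It therefore gives at best Markov's bound on the correct
probability.

\section{A necessary and sufficient falsification budget}
At a conventional level with many settings, $\Gamma$ dominates $L$ and sampling
depth matters. Define the \emph{resolved misfit} of a budget $n\in[0,\infty)^m$ by
\[
\R(n)=\sup_{\xi:\ \E\xi\le n}\ \inf_\theta\ -\log\E e^{-\Psi_\theta(\xi)},
\qquad
\Psi_\theta(x)=\sum_a\psi\bigl(x_a\delta_\theta(a)\bigr).
\]
The supremum is over random vectors $\xi\in[0,\infty)^m$, with a coordinatewise
constraint. Thus $e^{-\R(n)}$ is the value of a linear program over the law of
one allocation. No outcomes or sequential decisions enter it. Jensen's inequality
and $\psi(x)\le x$ give $\R(n)\le D(n)$.

For $\kappa\ge1$, call the null \emph{$\kappa$-two-sided} if for each $\theta$ it
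contains a box with all settings balanced and $\delta_F\le\kappa\delta_\theta$.
For example, suppose an $\eta$-regular null is closed under the reflection
$q_a\mapsto2P_a-q_a$ at any one setting. It is then $(2/\eta)$-two-sided, since
$\KL(P_a\|2P_a-q_a)\le\|P_a-q_a\|_2^2/\eta\le2\KL(P_a\|q_a)/\eta$. Such nulls may
place arbitrary constraints on the sizes and locations of errors, including
sparsity, weighted norms and group structure.

\begin{theorem}[Matching budgets without a dimension factor]\label{thm:budget}
Assume $\eta$-regularity and $\alpha\le1/16$.
\begin{enumerate}
\item[(a)] Let the null be $\kappa$-two-sided. If a level-$\alpha$ test has power
at least $1/2$ under some policy, then $\R(C\kappa T\nu_T)\ge L$.
\item[(b)] Let the null be arbitrary, $\nu$ a distribution on settings, and
$\beta\in(0,1)$. If $\R(\beta T\nu/C)\ge L$, then some policy with $\nu_T=\nu$
admits a level-$\alpha$ test with power at least $1-\beta$.
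\end{enumerate}
\end{theorem}
\noindent
Part (a) takes $\xi$ to be a multiple of the policy's own counts, conditioned on
rejection. Part (b) draws $\xi$ once and then examines each setting separately
(Appendix~\ref{app:budget}).

Let $T^\star$ be the least horizon at which some policy and level-$\alpha$ test
reach power $1/2$. For every $\kappa$-two-sided null,
\[
T^\star\asymp\inf\Bigl\{\sum_an_a:\R(n)\ge L\Bigr\},
\]
with constants depending only on $\eta$ and $\kappa$. Rounding the horizon is
harmless, since $L\le\R(n)\le\log(1/\eta)\sum_an_a$. The corresponding requirement
from \eqref{eq:old} is of order $L/D^\star$, where $D^\star=\max_\nu D(\nu)$.
The next result evaluates both for a family of nulls.

\begin{corollary}[Costs of different error sizes add]\label{cor:sum}
Let every $P_a$ be Bernoulli$(1/2)$ and let $\alpha\le1/16$. Fix a finite nonempty
set $I$ of integers $i\ge3$ and numbers $k_i\in\{1,\ldots,m\}$. Let the null
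consist of all kernels with success probabilities in $[1/4,3/4]$ such that, for
some $i\in I$, at least $k_i$ settings have $\delta_\theta(a)\ge2^{-i}$. Put
$T_i=mL2^i/k_i$. Then $L/D^\star=\max_iT_i$, whereas, with absolute constants,
\[
T^\star\asymp\max_iT_i+\sum_{i:\,k_i\ge L}T_i .
\]
\end{corollary}

Taking $k_i=2^{i-3}$ for $3\le i\le3+\log_2m$ makes $T^\star$ larger than
$L/D^\star$ by a factor of order $\log(2+m/L)$. No null produces a gap of larger
order.

\begin{corollary}[A sufficient budget for every null]\label{cor:all}
Assume $\eta$-regularity and $\alpha\le1/16$. If
$TD(\nu)\ge C\beta^{-1}L\log(2+m/L)$, then some policy with $\nu_T=\nu$ admits a
level-$\alpha$ test with power at least $1-\beta$.
\end{corollary}

\paragraph{What the design must know.}
A power ceiling applies even to experimenters who know which truth to expect,
and the design in part (b) uses that knowledge. The hypotheses can also be
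exchanged. If $P$ is a fully specified working model and the unknown truth lies
in $\M_0$, then $A^c$ has level $\beta$ and power at least $1-\alpha$. In that
reading, Theorem~\ref{thm:budget} gives the minimax adaptive detection budget of
every two-sided class of departures at a fixed level $\beta\le1/2$.

\section{Discussion}
Expected misfit, realized misfit and resolved misfit answer different questions.
The first gives a simple certificate that a policy is blind. The second
determines the power of that policy when the level is small relative to the
number of settings. The third determines what the best policy with a given
expected allocation can achieve against a two-sided null.

The results leave three limits. The constants depend on $\eta$ and are not
optimized. The factor $1/\beta$ comes from Markov's inequality and is not claimed
to be sharp. Finally, a null with known error directions lets a test pool
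shallow observations across settings. For such nulls the resolved misfit remains
sufficient, but we do not show that it is necessary.

\appendix
\section{Proof of the realized-design ceiling}\label{app:ceiling}
We realize the outcomes as independent i.i.d.\ rows, one for each setting. The
$k$th visit to a setting reads the $k$th entry of its row. For a single row
$Y_1,Y_2,\ldots$ we write $P$ for $P_a$, and $S_k\in\mathbb R^{\Y}$ for the vector
of outcome counts minus $kP$. Since $\psi(x)/x=\min\{x,1\}$ is nondecreasing,
\begin{equation}\label{eq:psi}
\psi(x)+\psi(y)\le\psi(x+y),\qquad
c\psi(x)\le\psi(cx)\le c^2\psi(x)\quad(c\ge1).
\end{equation}

\begin{lemma}[A balanced setting under optional stopping]\label{lem:balanced}
Let $w$ be a finitely supported distribution on outcome laws $q\ge\eta$, with
mean $P$ and with $\KL(P\|q)\le\delta$ on its support. Put
$M_k=\int\prod_{i\le k}\{q(Y_i)/P(Y_i)\}\,w(dq)$. There is $C_0=C_0(\eta)\ge1$
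such that every bounded stopping time $\tau$ satisfies
\[
\E\bigl[M_\tau^{-1}e^{-C_0\psi(\tau\delta)}\bigr]\le1 .
\]
\end{lemma}
\begin{proof}
The case $\delta=0$ is trivial. Write $f=q/P-1$, so that $1+f\ge\eta$. Pinsker's
inequality gives $|f|\le\epsilon:=\sqrt\delta/\eta$. Set $t_k=k\epsilon^2$ and
$s_k=\epsilon\|S_k\|_1$. The sum $\sum_{i\le k}f(Y_i)=\langle f,S_k\rangle$ has
$w$-mean zero and absolute value at most $s_k$. Also
$f-f^2/\eta\le\log(1+f)\le f$. Jensen's inequality and Hoeffding's lemma,
applied to $w$, give
\begin{equation}\label{eq:M}
-t_k/\eta\le\log M_k\le s_k^2/2 .
\end{equation}
Moreover $M_{k+1}/M_k=1+\bar f(Y_{k+1})$, where $\bar f$ is the current posterior
mean of $f$. Since $1/(1+\bar f)\le1-\bar f+\epsilon^2/\eta$ and $\bar f$ has
$P$-mean zero, $M_k^{-1}e^{-t_k/\eta}$ is a supermartingale.

\emph{Shallow samples.} For a constant $b\ge4$ to be chosen, put
\[
k_0=\lfloor1/(b\epsilon^2)\rfloor,\qquad \tau_1=\tau\wedge k_0,\qquad
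G=M_{\tau_1}^{-1}\exp(-b^2t_{\tau_1}^2).
\]
We claim that $\E G\le1$. This is clear if $k_0=0$. Otherwise $\epsilon\le1/2$,
so $s_k$ changes by at most one per step. Let
$\sigma=\tau_1\wedge\inf\{k:s_k>1\}$. Then $s_\sigma\le2$ and $bt_\sigma\le1$.
With $C$ independent of $b$,
\begin{equation}\label{eq:G}
G\le2-M_\sigma+C(s_\sigma^4+t_\sigma^2)-b^2t_\sigma^2/4 .
\end{equation}
To see this, first suppose $s_\sigma>1$. Then \eqref{eq:M} gives $G\le e^{1/\eta}$
and $M_\sigma\le e^2$, and the term $Cs_\sigma^4$ suffices. Otherwise
$\sigma=\tau_1$ and $M_\sigma<2$. Using $e^{-x}\le1-x/2$ on $[0,1]$,
\[
G\le\frac1{M_\sigma}-\frac{b^2t_\sigma^2}4
=2-M_\sigma+\frac{(M_\sigma-1)^2}{M_\sigma}-\frac{b^2t_\sigma^2}4 .
\]
Here $\log M_\sigma\in[-1/\eta,1/2]$, so
$(M_\sigma-1)^2/M_\sigma\le C\log^2M_\sigma$. Now \eqref{eq:M} proves \eqref{eq:G}.

Each coordinate of $S_k$ is a martingale with increments bounded by one. The
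Burkholder--Davis--Gundy inequality bounds its fourth moment at $\sigma$ by a
constant times $\E\sigma^2$. Hence $\E s_\sigma^4\le C\E t_\sigma^2$. Since
$\E M_\sigma=1$, \eqref{eq:G} gives $\E G\le1+(C-b^2/4)\E t_\sigma^2$. A large
$b=b(\eta)$ proves the claim.

\emph{Deep samples.} Optional sampling of $M_k^{-1}e^{-t_k/\eta}$ between
$\tau_1$ and $\tau$ gives
\[
\E\bigl[M_\tau^{-1}e^{-H}\bigr]\le\E G\le1,\qquad
H=b^2t_{\tau_1}^2+(t_\tau-t_{\tau_1})/\eta .
\]
If $\tau\le k_0$, then $H=b^2\psi(t_\tau)$. Otherwise $t_\tau>1/b$, so
$\psi(t_\tau)\ge t_\tau/b$ and $H\le1+t_\tau/\eta\le b(b+1/\eta)\psi(t_\tau)$.
Finally, $\psi(t_\tau)\le\eta^{-4}\psi(\tau\delta)$ by \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
At each balanced setting, choose weights on $F_a$ with mean $P_a$. Let $Q$ be the
law of the history when the kernel is drawn from the box with the product of
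these weights. This is a mixture of null laws, so $\alpha':=Q(A)\le\alpha$. Let
$M_a(k)$ be the mixture likelihood ratio of the first $k$ entries of row $a$.
Policy factors cancel, so $Z=\prod_aM_a(N_a)$ satisfies $\E[Z;B]\le Q(B)$ for
every event $B$ of the history.

Write $X=\sum_ax_a(N_a)$ and $G_a(k)=\{M_a(k)^{-1}e^{-x_a(k)}\}^\lambda$. Every
stopping time $\tau\le T$ of row $a$ has $\E G_a(\tau)\le1$. At a fixed setting,
this holds because $G_a$ is a mean-one martingale. At a balanced setting, it
follows from Lemma~\ref{lem:balanced} and concavity of $z^\lambda$.

Define $V_a(T)=G_a(T)$ and, backwards in $k$,
\[
V_a(k)=\max\bigl\{G_a(k),\ \E[V_a(k+1)\mid\text{first $k$ entries of row }a]\bigr\}.
\]
This Snell envelope is a supermartingale dominating $G_a$, and
$V_a(0)=\sup_\tau\E G_a(\tau)\le1$. Evaluate $\prod_aV_a$ at the policy's current
counts. Each step advances one factor, selected before its next entry is read,
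so the product is a supermartingale. Therefore $U=Z^{-\lambda}e^{-\lambda X}$ has
$\E U\le1$.

Since $e^{-\rho X}=Z^\rho U^{1-\rho}$, H\"older's inequality gives
$\E[e^{-\rho X};B]^{1+\lambda}\le Q(B)^\lambda\E[U;B]$. Divide by $Q(B)^\lambda$
and sum over $B\in\{A,A^c\}$ to obtain \eqref{eq:two}. Dropping the second term
gives \eqref{eq:one}.
\end{proof}

\section{Proof of the limits for a given policy}\label{app:policy}
For outcome laws $P,q\ge\eta$, put $\ell=\log(P/q)$ and $\delta=\KL(P\|q)$. Then
$|\ell|\le\log(1/\eta)$, and Pinsker's inequality gives
$|\ell|\le\sqrt\delta/\eta$. A second-order expansion yields, for some
$C_1=C_1(\eta)$,
\begin{equation}\label{eq:mgf}
\log\E_Pe^{\lambda\ell}\le\lambda\delta+C_1\lambda^2\delta\qquad(|\lambda|\le1).
\end{equation}

\paragraph{Upper bound.}
Choose $\lambda\in(0,1]$ with $(1+\lambda)(1+C_1\lambda)\le1/(1-\gamma)$. Place
two count vectors in the same cell if they have the same zero coordinates and
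the same values of $\lfloor\log_{1+\lambda}n_a\rfloor$ elsewhere. There are at
most $\{2+\log T/\log(1+\lambda)\}^m$ cells.

Put $z=(1-\gamma)L-\Gamma$. If a cell contains a vector $n$ with $D(n)<z$, choose
$\theta$ with $\sum_an_a\delta_\theta(a)<z$. By \eqref{eq:mgf}, the exposure of
$\{p_\theta\}$ is at most $z/(1-\gamma)\le L-\Gamma$ throughout that cell.
Inequality~\eqref{eq:one} gives $P(A,\,N\in\text{cell})\le e^{-\rho\Gamma}$.
Summing over cells shows that $P(A,\,D(N)<z)\le\gamma$ when the constant in
$\Gamma$ is large.

\paragraph{Lower bound.}
Let $\hat q_k$ be the empirical law of $k$ independent draws from $q$, and let
$J_k=\KL(\hat q_k\|q)$. \citet{agrawal} proves that
\[
\E_qe^{rkJ_k}\le(1-r)^{-(|\Y|-1)}\qquad(0<r<1).
\]
On a block $k_0\le k\le k_0/r$ we have $e^{r^3kJ_k}\le e^{r^2k_0J_k}$. The latter
is a reverse submartingale in $k$, being a convex function of $\hat q_k$. Doob's
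inequality with exponent $1/r$ bounds the mean of its maximum by
$(1-r)^{-|\Y|}$. At most $1+\log T/\log(1/r)$ blocks cover $\{1,\ldots,T\}$.

For a kernel $q$, let $G_q=\sum_a\max_{k\le T}k\KL(\hat P_{a,k}\|q_a)$, where
$\hat P_{a,k}$ is the empirical law of the first $k$ entries of row $a$. The rows
are independent, so
\[
\E_qe^{r^3G_q}\le e^{\Gamma_0},\qquad \Gamma_0=C(\eta,r)\,m\log\log(3T).
\]
Reject when
\[
\Lambda:=\inf_\theta\sum_aN_a\KL(\hat P_{a,N_a}\|p_{\theta,a})\ge(L+\Gamma_0)/r^3,
\]
with unvisited settings omitted. Since $\Lambda\le G_{p_\theta}$, Markov's
inequality gives level $\alpha$ under every policy.

For any outcome law $\hat P$, the variational formula for relative entropy and
\eqref{eq:mgf} give
$-\lambda\E_{\hat P}\ell\le\KL(\hat P\|P)-\lambda\delta+C_1\lambda^2\delta$.
Also $\KL(\hat P\|q)\ge\E_{\hat P}\ell$. Hence, for small $\lambda>0$,
\[
\Lambda\ge(1-C_1\lambda)D(N)-G_P/\lambda .
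\]
With probability at least $1-\gamma$, $G_P\le\{\Gamma_0+\log(1/\gamma)\}/r^3$.
Choose $r$ and $\lambda$ so that $r^3(1-C_1\lambda)(1+\gamma)\ge1$. On that
event, the test rejects whenever $D(N)\ge(1+\gamma)L+\Gamma$, provided the
constant in $\Gamma$ is large.

\paragraph{The allowance is needed.}
Fix $m=2k+1$ settings with Bernoulli$(1/2)$ truth, and let $T\to\infty$. Put
$b=\lceil\log T\rceil$ and $J=\lfloor\log_b(T/m)\rfloor$. For
$j\in\{0,\ldots,J\}^k$, let $n(j)$ assign $b^{j_i}$ and $b^{J-j_i}$ observations
to the $i$th pair of settings, and the remainder to the last setting. Null member
$j$ has success probability $1/2+\{16m\,n_a(j)\}^{-1/2}$ at paired settings and
$1/2$ at the last. The policy draws $j$ uniformly and uses $n(j)$. Then
$D(N)\le1$ on every history.

Reject if the empirical frequency at each paired setting is within
$\sqrt{m/N_a}$ of $1/2$. Chebyshev's inequality gives power at least $3/4$. If
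the policy draws $j$ under null member $j'\ne j$, some paired setting has
$N_a\ge b\,n_a(j')$. Hoeffding's inequality then bounds the rejection probability
by $T^{-c}$ for large $T$, where $c=c(m)>0$. The test therefore has level
$(J+1)^{-k}+T^{-c}$, for which $L=(k-o(1))\log\log T$. At $\gamma=1/2$, the upper
bound of Theorem~\ref{thm:policy} forces $\Gamma\ge L/2-1$.\qed

\section{Proofs of the budget results}\label{app:budget}
The function $\R$ is nondecreasing. Adding independent copies of $\xi$ and using
\eqref{eq:psi} shows that $\R(jn)\ge j\R(n)$ for positive integers $j$.

\begin{proof}[Proof of Theorem~\ref{thm:budget}(a)]
Let $\xi$ have the law of $C_0\kappa N$ conditional on $A$. Then
$\E\xi\le2C_0\kappa T\nu_T$. For each $\theta$, apply \eqref{eq:one} with
$\lambda=1$ to the box supplied by two-sidedness. By \eqref{eq:psi}, its exposure
is at most $\Psi_\theta(C_0\kappa N)$. Thus
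$\E e^{-\Psi_\theta(\xi)}\le2\sqrt\alpha\le e^{-L/4}$ for every $\theta$. It
follows that $\R(2C_0\kappa T\nu_T)\ge L/4$, and so $\R(8C_0\kappa T\nu_T)\ge L$.
\end{proof}

\begin{lemma}[Checking one setting]\label{lem:probe}
For an outcome law $P\ge\eta$ and a number $x\ge0$, there is a randomized
stopping rule with mean length at most $Cx$ under $P$. Under any $q\ge\eta$, it
stops with probability at most $e^{-\psi(x\delta)}$, where $\delta=\KL(P\|q)$.
\end{lemma}
\begin{proof}
We first construct a \emph{probe of depth $t$}. Its mean length under $P$ is at
most $Ct$, and under $q$ it stops with probability at most $e^{-4t\delta}$
whenever $t\delta\ge1$. Since $\delta<1/\eta$, the empty probe works for $t<\eta$.
Otherwise put $s=\lceil16t/\eta\rceil\le17t/\eta$, and stop at
\[
\sigma=\inf\{k\ge s:\|S_k\|_2^2\le4k\}.
\]

Under $P$, the process $\|S_k\|_2^2-k$ is a supermartingale. Fix an integer $n$
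and let $j=\sigma\wedge n$. If $j>s$, then $\|S_{j-1}\|_2^2>4(j-1)$. Increments
have squared norm at most two, so $\|S_j\|_2^2\ge2j-4$. In all cases
$\|S_j\|_2^2\ge2(j-s)-4$. Optional stopping gives $\E j\le2s+4$, and letting
$n\to\infty$ gives $\E\sigma\le6s$.

Under $q$, the increments have mean $\mu=q-P$, and $\|\mu\|_2^2\ge\eta\delta$
because relative entropy is at most $\chi^2$ divergence. If $t\delta\ge1$, then
$s\|\mu\|_2^2\ge16t\delta\ge16$. Stopping at $k\ge s$ therefore implies
$\langle\mu,S_k\rangle\le k\|\mu\|_2^2/2$. The increments of
$\langle\mu,S_k\rangle$ lie in an interval of length $\sqrt2\|\mu\|_2$. By
Hoeffding's lemma,
\[
\exp\bigl\{\tfrac34k\|\mu\|_2^2-\langle\mu,S_k\rangle\bigr\}
\]
is a supermartingale. It is at least $e^{s\|\mu\|_2^2/4}\ge e^{4t\delta}$ when the
probe stops, so Ville's inequality gives the required bound.

Now run one probe of depth $x$. For each $j\ge1$, also run an independent
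Poisson$(5\cdot4^{-j})$ number of probes of depth $2^jx$. There are finitely many
probes almost surely. Run them in turn on fresh observations, and stop when all
have stopped. The mean length under $P$ is at most $6Cx$.

If $x\delta\ge1$, the first probe gives the claim. If $0<x\delta<1$, take the
least $j$ with $2^jx\delta\ge1$, so that $4^{-j}>(x\delta)^2/4$. All probes of
that depth stop with probability at most
$\exp\{-5\cdot4^{-j}(1-e^{-4})\}\le e^{-(x\delta)^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}(b)]
Since $\R(2\beta T\nu/C)\ge2L$, there is $\xi$ with $\E\xi\le2\beta T\nu/C$ and
$\sup_\theta\E e^{-\Psi_\theta(\xi)}\le\alpha$. Draw $\xi$, and apply
Lemma~\ref{lem:probe} at each setting in turn with $x=\xi_a$. Let $\tau$ be the
total length and put $A=\{\tau\le T\}$. Given $\xi$, the rules are independent.
Under $p_\theta$, the probability that $\tau<\infty$ is thus at most
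$\E e^{-\Psi_\theta(\xi)}\le\alpha$.

For $C$ large, the expected number of observations at $a$ under the truth is at
most $\beta T\nu(a)$. Markov's inequality gives $P(A)\ge1-\beta$. To obtain the
stated occupancy, let $d_a\ge0$ be $T\nu(a)$ minus the expected number of visits
to $a$ up to time $\tau\wedge T$. Then $\sum_ad_a=\E(T-\tau\wedge T)$. Fill the
steps after $\tau$ with settings drawn in proportion to $d_a$. This gives
$\nu_T=\nu$ and does not change $A$.
\end{proof}

Both corollaries use one further observation. If $\xi_a\ge t\pi$ with
$\pi\sim\mathrm{Poisson}(u)$ and $t\delta\ge1$, then $\psi(\xi_a\delta)\ge\pi$.
Hence
\begin{equation}\label{eq:poisson}
-\log\E e^{-\psi(\xi_a\delta)}\ge u(1-e^{-1})\ge u/2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Each misfit $2^{-i}$ with $i\ge3$ is attained by two success probabilities in
$[1/4,3/4]$ that are symmetric about $1/2$. The $k_i$ smallest weights of any
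$\nu$ sum to at most $k_i/m$, with equality for the uniform design. This gives
$D^\star=\min_i2^{-i}k_i/m$.

\emph{Sufficiency.} Put $n_0=\max_iT_i/m$ and
$\xi_a=n_0+\sum_{i:k_i\ge L}2^i\pi_{a,i}$, with independent
$\pi_{a,i}\sim\mathrm{Poisson}(2L/k_i)$. Consider a null member with $k_i$
settings of misfit at least $2^{-i}$. Each such setting contributes at least
$L/k_i$ to $-\log\E e^{-\Psi_\theta(\xi)}$. For $k_i\ge L$ this follows from
\eqref{eq:poisson}, and otherwise from $n_02^{-i}\ge L/k_i>1$. Thus
$\R(\E\xi)\ge L$. Since $\sum_a\E\xi_a=\max_iT_i+2\sum_{k_i\ge L}T_i$,
Theorem~\ref{thm:budget}(b) gives the upper bound.

\emph{Necessity.} Suppose that $P(A)\ge1/2$ at horizon $T$. By \eqref{eq:old},
$TD^\star\ge L/2-\log2\ge L/4$, so $\max_iT_i\le4T$. Consider the indices with
$k_i\ge L$. Those with $k_i>m/2$ have $L2^i\le T_i\le2L2^i$, and together
contribute at most $4\max_iT_i$. Those with $2^i\le4T/m$ have $T_i\le m2^i$, and
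together contribute at most $8T$.

For any remaining index, define
\[
g_i=\frac1m\sum_a\min\{1,N_a^24^{-i}\}.
\]
The fraction $h$ of settings with $N_a>2^i$ is at most $\min\{1/4,g_i\}$. For a
set $B$ of $k_i$ settings, take the balanced box with misfit $2^{-i}$ on $B$ and
zero elsewhere. Its exposure is $X_B=C_0\sum_{a\in B}\psi(N_a2^{-i})$.

Hold $N$ fixed and draw $B$ uniformly. As $k_i\le m/2$, the set $B$ avoids all
settings with $N_a>2^i$ with probability at least
$(1-2h)^{k_i}\ge e^{-4k_ig_i}$. Conditional on avoiding them, the mean of $X_B$ is
at most $\frac43C_0k_ig_i$. By Jensen's inequality, the average of $e^{-X_B/2}$
over $B$ is at least $e^{-Ck_ig_i}$. Averaging \eqref{eq:one} over $B$ with
$\lambda=1$ now gives
\[
\E[e^{-Ck_ig_i}\mid A]\le2\sqrt\alpha\le e^{-L/4}.
\]
A second use of Jensen's inequality gives $T_i\le4Cm2^i\,\E[g_i\mid A]$. Finally,
$\sum_i2^i\min\{1,x^24^{-i}\}\le4x$ for $x\ge0$. Hence $\sum_im2^ig_i\le4T$ on
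every history, and the remaining indices contribute at most $16CT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Fix $n$, and put $J=\lceil\log_2(2+m/L)\rceil$ and $x=n/(1+4J)$. Let
\[
\xi_a=x_a\Bigl(1+\sum_{j=1}^J2^j\pi_{a,j}\Bigr),\qquad
\pi_{a,j}\sim\mathrm{Poisson}(4\cdot2^{-j})\ \text{independently}.
\]
Then $\E\xi=n$. Write $z=x_a\delta_\theta(a)$. If $z\ge1$, setting $a$ contributes
at least $z$ to $-\log\E e^{-\Psi_\theta(\xi)}$. If $2^{-J}\le z<1$, take the
least $j$ with $2^jz\ge1$. By \eqref{eq:poisson}, the contribution is at least
$2\cdot2^{-j}>z$. In every case it is at least $z-2^{-J}$. Since $m2^{-J}\le L$,
\[
\R(n)\ge\frac{D(n)}{1+4J}-L .
\]
Apply this with $n=\beta T\nu/C$ in Theorem~\ref{thm:budget}(b).
\end{proof}

\end{document}
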